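# Current status data on a grid: the boundary limit from a ruin inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Banerjee and Kosorok (2012) found the limit law of the nonparametric maximum likelihood estimator for current status data observed on a grid of spacing $cn^{-\gamma}$. Their central theorem concerns the boundary $\gamma=1/3$, where the limit is the slope process of the greatest convex minorant of a Gaussian random walk with parabolic drift. We give a short proof of that theorem, with no preliminary rate of convergence and no localization of minimizers or touch points. These steps are replaced by one application of the classical ruin inequality, valid for every sample size and every design. What remains is the central limit theorem for finitely many binomial variables. The same inequality yields the Gaussian limit for $\gamma<1/3$ and the Chernoff limit for $\gamma>1/3$. Differentiability at the point of interest is the only smoothness required.

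## 1. Introduction

In the current status model each of $n$ subjects is inspected once, and one learns only whether an event has already happened. The nonparametric maximum likelihood estimator (NPMLE) $\hat F$ of the event time distribution $F$ is an isotonic regression. When the inspection times have a density, its error at a point has order $n^{-1/3}$ and a Chernoff limit [Groeneboom and Wellner (1992)]. When they have a fixed discrete distribution, the limit is normal [Yu et al. (1998)].

Tang, Banerjee and Kosorok (2012), henceforth TBK, connected these situations by placing the inspections on a grid of spacing $cn^{-\gamma}$. The limit is Gaussian for $\gamma<1/3$ and of Chernoff type for $\gamma>1/3$. Their main result, Theorem 3.7, identifies a third limit at $\gamma=1/3$. It interpolates between the other two and leads to confidence intervals that do not require knowledge of $\gamma$. A similar law had appeared for grouped density data in Zhang, Kim and Woodroofe (2001).

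The difficulty in such theorems is that $\hat F(t)$ depends on the whole sample, whereas a central limit theorem describes only the data near $t$. TBK follow Prakasa Rao (1969) and show that the relevant convex minorant is unchanged, with high probability, when computed on a bounded window. A second route uses the switching relation of Groeneboom (1985) and proves tightness of the location of a minimum; Westling and Carone (2020) give a general version. A third localizes the optimal block in the max–min formula [Han and Zhang (2020), Han and Kato (2022)].

The closest argument to ours is that of Ren (2026), who obtains the same three regimes for regression on a fixed lattice. Ren simplifies the third route by expressing the distribution function of the estimator through two one-sided extrema of partial sums. That proof still first establishes the rate of convergence and then passes to a localized estimator that agrees with the original one with high probability.

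We also start from two one-sided extrema, but omit both of those steps. The event $\{\hat F(t)\le\theta\}$ is decided by the *values* of two minima of a score process, so it is unnecessary to know where they are attained. Outside a window around $t$, the score is a random walk that drifts upward as one moves away from $t$, because $F$ is monotone. If the drift is at least $\varepsilon$ per subject, the ruin inequality shows that all the data outside the window lower each minimum by at most $1/(8\varepsilon)$ on average. This bound does not involve the design, so it serves for every $\gamma$.

The ingredients are classical. Reading the law of an estimator from the sign of a monotone estimating function is the method of Huber (1964). The ruin inequality is Lundberg's, with the martingale proof of Kingman (1964). Maximal inequalities have long been used in isotonic estimation, for example for risk bounds [Zhang (2002)] and for tail bounds on the location of the minimum [Durot (2007)]. Our contribution is to use a bound on values in place of localization.

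Section 2 sets up the problem. Section 3 proves the inequality and gives the three limit theorems; the boundary theorem uses only Section 2 and Lemma 3.1. Section 4 treats adaptive inference and Section 5 concludes. The Appendix contains the proofs for the Chernoff case and for the passage between the limit laws.

## 2. Formulation of the problem

Let $F$ and $G$ be distribution functions, and let $\delta=cn^{-\gamma}$ with $c>0$ and $\gamma\in(0,1]$. The grid on $[a,b]$ consists of the points $t_i=a+i\delta$ for $1\le i\le K=\lfloor (b-a)/\delta\rfloor$. For each $n$ we observe i.i.d. pairs $(X_j,Y_j)$, $1\le j\le n$. The inspection time $X_j$ equals $t_i$ with probability $p_i$, where
$$
p_1=G(t_1),\qquad p_i=G(t_i)-G(t_{i-1})\quad(1<i<K),\qquad p_K=1-G(t_{K-1}).
$$
Given $X_j$, the response $Y_j$ is Bernoulli with mean $F(X_j)$. Let $N_i$ be the number of subjects inspected at $t_i$, and $Z_i$ the sum of their responses.

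Put $G_n(t)=n^{-1}\sum_j1\{X_j\le t\}$ and $V_n(t)=n^{-1}\sum_jY_j1\{X_j\le t\}$. We use the same version of the NPMLE as TBK, given by the standard formula of isotonic regression [Robertson, Wright and Dykstra (1988)]. Thus $\hat F(t)$ is the left slope at $G_n(t)$ of the greatest convex minorant (GCM) of the diagram
$$
\{(G_n(s),V_n(s)):s\in\mathbb R\},\tag{2.1}
$$
and $\hat F(t)=0$ if $G_n(t)=0$.

Fix $x_0\in(a,b)$, and let $t_l$ be the last grid point not exceeding $x_0$. We assume throughout:

**(F)** $F$ is differentiable at $x_0$, with $f_0=F'(x_0)>0$.

Where indicated, we also assume:

**(G)** $G$ is differentiable at $x_0$, with $g_0=G'(x_0)>0$.

Write $\sigma^2=F(x_0)(1-F(x_0))$, which is positive by (F), and set $\alpha=\sigma/\sqrt{g_0}$ and $\beta=f_0/2$.

Two elementary facts will be used. First, since $|t_l-x_0|<\delta$, for any $h\to0$ with $\delta=O(h)$ we have
$$
F(t_l+vh)-F(t_l)=f_0vh+o(h)\quad\text{uniformly for bounded }v,\tag{2.2}
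$$
and likewise for $G$ under (G). Second, let $\zeta_i=(Z_i-N_iF(t_i))/\sqrt{N_i}$, with $\zeta_i=0$ if $N_i=0$. For any fixed finite set of integers $k$ such that $np_{l+k}\to\infty$,
$$
\frac{N_{l+k}}{np_{l+k}}\xrightarrow{P}1,\qquad (\zeta_{l+k})_k\xrightarrow{d}N(0,\sigma^2I).\tag{2.3}
$$
The first assertion follows from Chebyshev's inequality. The second is the central limit theorem applied given the inspection times: the $Z_i$ are then independent $\mathrm{Binomial}(N_i,F(t_i))$ variables, and $F(t_{l+k})\to F(x_0)$.

We next define the limit processes. Let $W$ be two-sided standard Brownian motion. Put $\Lambda_c=c\mathbb Z$ for $c>0$ and $\Lambda_0=\mathbb R$. For $c\ge0$ and $x\in\mathbb R$, set
$$
\mathcal P_{c,x}(v)=\alpha W(v)+\beta v(v+c)-xv,\qquad v\in\Lambda_c.\tag{2.4}
$$
For $u\in\Lambda_c$, let $\mathbb X_c(u)$ be the left slope at $u$ of the GCM of $\{(v,\mathcal P_{c,0}(v)):v\in\Lambda_c\}$. In TBK's notation this process is $\mathbb X_{c,\alpha,\beta}$ for $c>0$ and $g_{\alpha,\beta}$ for $c=0$.

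For $c>0$ we extend $\mathcal P_{c,x}$ to $\mathbb R$ as a right-continuous step function. Its jump at $ck$ is
$$
\alpha\sqrt c\,\xi_k+c(f_0ck-x),\tag{2.5}
$$
where the $\xi_k=\{W(ck)-W(ck-c)\}/\sqrt c$ are independent standard normal variables.

Finally, for a function $z$ on $\mathbb R$ that is bounded below, and for $w>0$, define
$$
D_u(z)=\inf_{[u,\infty)}z-\inf_{(-\infty,u)}z,\qquad
D_u^w(z)=\inf_{[u,u+w]}z-\inf_{[u-w,u)}z.
$$
Both depend only on the increments of $z$, and $D_u^w(z)\to D_u(z)$ as $w\to\infty$. We apply them to the score process
$$
S_\theta(t)=\sum_{j=1}^n(Y_j-\theta)1\{X_j\le t\}=n\{V_n(t)-\theta G_n(t)\}.
$$
The following is Groeneboom's switching relation, with a proof for completeness.

**Lemma 2.1.** *For $t\in[a,b]$ and $\theta\ge0$,*
$$
\hat F(t)\le\theta\iff D_t(S_\theta)\le0.
$$
*Almost surely, for all $c\ge0$, $u\in\Lambda_c$ and $x\in\mathbb R$,*
$$
\mathbb X_c(u)\le x\iff D_u(\mathcal P_{c,x})\le0.
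$$

*Proof.* If $G_n(t)=0$, both sides of the first equivalence hold. In all other cases the diagram is the graph of a continuous function $z$ on a closed set, and the slope is taken at a point $u$ of that set other than its leftmost. If the set is unbounded, then $z(v)/|v|\to\infty$ as $|v|\to\infty$. Let $C$ be the GCM. We must show that $C'(u-)\le x$ exactly when $z(v)-xv$ has a minimizer $v\ge u$.

Subtracting an affine function, we may take $x=0$ and $\min z=0$, so that $0\le C\le z$. If $z(v)=0$ for some $v\ge u$, then $C$ is nonincreasing up to $v$, so $C'(u-)\le0$. Otherwise let $v<u$ be the last zero of $z$, and fix $v'\in(v,u)$. For small $\eta>0$ the line $s\mapsto\eta(s-v')$ lies below $z$. Hence $C(u)>0=C(v)$, and $C'(u-)>0$. $\square$

## 3. Asymptotic results

All three cases rest on the following finite-sample inequality. It is conditional on the inspection times, so $\theta$ may depend on them.

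**Lemma 3.1.** *Let $w,\varepsilon>0$, and suppose that $F(t-w)+\varepsilon\le\theta\le F(t+w)-\varepsilon$. Then*
$$
E\bigl[\,|D_t(S_\theta)-D_t^w(S_\theta)|\ \big|\ X_1,\dots,X_n\bigr]\le\frac1{4\varepsilon}.
$$

*Proof.* Condition on the inspection times. List the subjects with $X_j>t+w$ by increasing inspection time, breaking ties by index. Let $U_k$ be the sum of $\theta-Y_j$ over the first $k$ of them, with $U_0=0$, and let $R=\max_kU_k$. For each $s>t+w$ we have $S_\theta(s)=S_\theta(t+w)-U_k$ for some $k$. Therefore
$$
0\le\inf_{[t,t+w]}S_\theta-\inf_{[t,\infty)}S_\theta\le R.
$$
The steps of $U$ are independent and each lies in an interval of length one. Their means are at most $-\varepsilon$, because $F$ is nondecreasing. By the lemma of Hoeffding (1963), such a step $\xi$ satisfies $Ee^{\lambda\xi}\le e^{-\lambda\varepsilon+\lambda^2/8}$ for $\lambda>0$. Thus $e^{8\varepsilon U_k}$ is a nonnegative supermartingale starting at 1. Stopping it when $U_k$ first reaches $[y,\infty)$ gives $P(R\ge y)\le e^{-8\varepsilon y}$ for $y>0$, and so $ER\le1/(8\varepsilon)$.

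For the left infimum, list the subjects with $X_j\le t-w$ by decreasing inspection time and use the steps $Y_j-\theta$. These also have means at most $-\varepsilon$, so the same bound holds. Adding the two bounds proves the lemma. $\square$

### 3.1. The case $\gamma<1/3$

Here a window containing a single grid point is enough.

**Theorem 3.2.** *Let $\gamma<1/3$, and suppose that $\liminf_n\min(p_l,p_{l+1})/\delta>0$. Then*
$$
\Bigl(\sqrt{N_i}\,\{\hat F(t_i)-F(t_i)\}\Bigr)_{i=l,l+1}\xrightarrow{d}N(0,\sigma^2I_2).
$$

*Proof.* Let $i\in\{l,l+1\}$. Since $n\delta^3\to\infty$, (2.3) gives $\delta\sqrt{N_i}\to\infty$ in probability. Fix $x$ and put $\theta=F(t_i)+x/\sqrt{N_i}$, so that $\theta=F(t_i)+o_P(\delta)$. By (2.2), with probability tending to one Lemma 3.1 applies with $t=t_i$, $w=\delta/2$ and $\varepsilon=f_0\delta/4$. For this window, $D_{t_i}^w(S_\theta)=Z_i-\theta N_i$. Hence
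$$
D_{t_i}(S_\theta)/\sqrt{N_i}=\zeta_i-x+o_P(1),
$$
since the absolute remainder has conditional mean at most $1/(f_0\delta\sqrt{N_i})$. Use a separate $x$ for each $i$. Lemma 2.1 and (2.3) then give convergence of the joint distribution function. $\square$

This contains Theorem 3.1 of TBK, whose lower bounds on the two densities imply our hypotheses. Under (G) we have $p_l\sim p_{l+1}\sim g_0\delta$, and therefore
$$
\sqrt{n\delta}\,\{\hat F(t_l)-F(t_l)\}\xrightarrow{d}N(0,\alpha^2).\tag{3.1}
$$

### 3.2. The case $\gamma\in(1/3,1]$

For $\gamma\ge1/3$, put $h=n^{-1/3}$ and
$$
\mathbb X_n(u)=h^{-1}\{\hat F(t_l+uh)-F(t_l)\}.
$$

**Theorem 3.3.** *Let $\gamma>1/3$ and assume (G). Then the finite-dimensional distributions of $\mathbb X_n$ converge to those of $\mathbb X_0$.*

This contains Theorem 3.5 of TBK. By the usual Brownian scaling, $\mathbb X_0(0)$ is distributed as $2(\alpha^2\beta)^{1/3}$ times a Chernoff variable. The proof, given in the Appendix, follows that of the next theorem with an invariance principle in place of (2.3).

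### 3.3. The case $\gamma=1/3$

We now prove the main theorem. TBK assume that $F$ and $G$ are continuously differentiable near $x_0$, with positive derivatives at $x_0$ and with $G'$ Lipschitz near $x_0$. Conditions (F) and (G) suffice.

**Theorem 3.4** (TBK, Theorem 3.7). *Let $\gamma=1/3$ and assume (G). For every integer $N\ge0$,*
$$
\bigl(\mathbb X_n(ci)\bigr)_{|i|\le N}\xrightarrow{d}\bigl(\mathbb X_c(ci)\bigr)_{|i|\le N}.
$$
*In particular, $n^{1/3}\{\hat F(t_l)-F(t_l)\}\xrightarrow{d}\mathbb X_c(0)$.*

*Proof.* For $x\in\mathbb R$, put $\theta=F(t_l)+xh$ and
$$
Q_{n,x}(v)=\frac h{g_0}\{S_\theta(t_l+vh)-S_\theta(t_l)\}.
$$
Fix finitely many pairs $(u_r,x_r)\in\Lambda_c\times\mathbb R$, and form the vectors
$$
\mathbf D_n=\bigl(D_{u_r}(Q_{n,x_r})\bigr)_r,\qquad \mathbf D=\bigl(D_{u_r}(\mathcal P_{c,x_r})\bigr)_r.
$$
Define $\mathbf D_n^M$ and $\mathbf D^M$ in the same way from $D^M_{u_r}$. By Lemma 2.1, for large $n$ the event $\{\mathbb X_n(u_r)\le x_r\text{ for all }r\}$ equals $\{\mathbf D_n\le0\}$, and likewise for the limit. So it suffices to prove
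$$
P(\mathbf D_n\le0)\to P(\mathbf D\le0).\tag{3.2}
$$

*Step 1: a fixed window.* Since $\delta=ch$, the process $Q_{n,x}$ is a right-continuous step function that jumps only on $c\mathbb Z$. With $i=l+k$, its jump at $ck$ is
$$
\frac h{g_0}(Z_i-\theta N_i)
=\frac{h\sqrt{N_i}}{g_0}\,\zeta_i+\frac{h^2N_i}{g_0}\Bigl(\frac{F(t_i)-F(t_l)}h-x\Bigr).
$$
By (2.2) for $G$, we have $h^2np_i\to g_0c$. Thus (2.2) and (2.3) show that these jumps converge in distribution to the jumps (2.5), jointly for finitely many $k$ and $x$. Each $D_u^M$ is a fixed continuous function of finitely many jumps. Hence $\mathbf D_n^M\xrightarrow{d}\mathbf D^M$ for every $M$.

*Step 2: removing the window.* Take $M$ so large that $m_r=f_0M-|x_r-f_0u_r|$ is positive for all $r$. By (2.2), Lemma 3.1 applies with $t=t_l+u_rh$, $\theta=F(t_l)+x_rh$, $w=Mh$ and $\varepsilon=(m_r+o(1))h$. It gives
$$
\limsup_nE\|\mathbf D_n-\mathbf D_n^M\|_1\le\sum_r\frac1{4g_0m_r}=O(1/M).
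$$
For a bounded Lipschitz function $\varphi$, Step 1 now yields
$$
\limsup_n|E\varphi(\mathbf D_n)-E\varphi(\mathbf D)|\le O(1/M)+|E\varphi(\mathbf D^M)-E\varphi(\mathbf D)|.
$$
The right side tends to zero as $M\to\infty$, because $\mathbf D^M\to\mathbf D$ almost surely. Thus $\mathbf D_n\xrightarrow{d}\mathbf D$.

*Step 3: no ties.* The variable $D_u(\mathcal P_{c,x})$ is the jump of $\mathcal P_{c,x}$ at $u$ plus a function of the other jumps. The jump at $u$ is nondegenerate normal and independent of the others. So no coordinate of $\mathbf D$ has an atom at zero, and (3.2) follows. $\square$

### 3.4. A brief comparison with the earlier proofs

TBK's proof of the boundary theorem needs two localization statements, their Claims 1 and 2, for the empirical and the limiting minorant. The first uses empirical process techniques of Kim and Pollard (1990), and both are proved in their supplement. Their Gaussian case has a separate proof, which shows that the averages $Z_i/N_i$ are ordered over the entire grid with probability tending to one. Lemma 3.1 takes the place of all three statements. It also does the work that the rate bound and the localization do in the scheme of Ren (2026).

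The saving comes from asking for less. To confine a minimizer to a window, one must show that the score climbs far enough never to return to its minimum. This depends on how many subjects are inspected near $t$ and on the noise there. To bound the change in the minimum value, one only needs to know how far the score can fall after leaving the window, and monotonicity controls that for every design.

## 4. Adaptive inference for $F$ at a point

Assume (G), and let $\Psi_c$ be the distribution function of $\mathbb X_c(0)$. The next result contains Theorems 4.1 and 4.2 of TBK. Through Lemma 2.1, both parts reduce to statements about sample paths, which are proved in the Appendix.

**Theorem 4.1.**

(i) *As $c\to\infty$, $\sqrt c\,\mathbb X_c(0)\xrightarrow{d}N(0,\alpha^2)$.*

(ii) *The map $(c,x)\mapsto\Psi_c(x)$ is continuous on $[0,\infty)\times\mathbb R$. In particular, $\mathbb X_c(0)\xrightarrow{d}\mathbb X_0(0)$ as $c\to0$.*

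TBK's procedure uses the boundary law with a surrogate constant, such as $\hat c=n^{1/3}(b-a)/K$, whatever the value of $\gamma$. We need only that $\hat c\sim n^{1/3}\delta$.

**Corollary 4.2.** *For every $c>0$ and $\gamma\in(0,1]$,*
$$
\sup_x\Bigl|P\bigl(n^{1/3}\{\hat F(t_l)-F(t_l)\}\le x\bigr)-\Psi_{\hat c}(x)\Bigr|\to0.
$$
*Consequently, if $q_n(p)$ is a $p$-quantile of $\Psi_{\hat c}$ and $0<\eta<1$, the interval*
$$
\bigl[\hat F(t_l)-n^{-1/3}q_n(1-\eta/2),\ \hat F(t_l)-n^{-1/3}q_n(\eta/2)\bigr]
$$
*covers $F(t_l)$ with probability tending to $1-\eta$.*

*Proof.* By Theorems 3.3, 3.4 and 4.1(ii), both distribution functions converge to $\Psi_0$ if $\gamma>1/3$, and to $\Psi_c$ if $\gamma=1/3$. If $\gamma<1/3$, replace $x$ by $x/\sqrt{\hat c}$. Since $n^{1/3}\sqrt{\hat c}\sim\sqrt{n\delta}$, both then converge to the $N(0,\alpha^2)$ distribution function, by (3.1) and Theorem 4.1(i). Each limit is continuous, so the convergence is uniform. The coverage statement follows because $\Psi_{\hat c}$ is continuous. $\square$

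## 5. Concluding discussion

The three regimes differ in what the window of Lemma 3.1 contains. It holds one binomial variable when $\gamma<1/3$, finitely many when $\gamma=1/3$, and an approximately Brownian path when $\gamma>1/3$. The rest of the sample is handled by the same inequality each time.

That inequality is not special to binary responses. In a monotone regression model whose errors $e_j$ are independent given the design and satisfy $Ee^{\lambda e_j}\le e^{s^2\lambda^2/2}$ conditionally for all real $\lambda$, the same proof gives the bound $s^2/\varepsilon$. We have not revisited the estimation of $\alpha$ and $\beta$, which Corollary 4.2 treats as known, or the likelihood ratio intervals that TBK mention.

## Appendix: Proofs

We use the following case of the invariance principle of Prokhorov (1956). Suppose that each row of a triangular array consists of independent centered variables, bounded by constants that tend to zero, and that the total row variance tends to $s^2>0$. Plot each partial sum against its fraction of the total variance, and interpolate linearly. The resulting polygon converges weakly in $C[0,1]$ to $s$ times standard Brownian motion.

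**Proof of Theorem 3.3.** Follow the proof of Theorem 3.4, with real $u_r$ and with $\mathcal P_{0,x}$ in place of $\mathcal P_{c,x}$. The reduction to (3.2) and Step 2 are unchanged.

*Step 1.* Choose $L$ so that $[-L,L]$ contains all the windows $[u_r-M,u_r+M]$, and let
$$
H_n(v)=\frac{nh^2}{g_0}\{G_n(t_l+vh)-G_n(t_l)\}.
$$
Since $\delta=o(h)$, (2.2) for $G$ and Chebyshev's inequality give $H_n(v)\to v$ in probability. By monotonicity the convergence is uniform on $[-L,L]$. Arguing along subsequences, we may assume that it holds almost surely. We now condition on the inspection times.

By (2.2), the conditional mean of $Q_{n,x}(v)$ is
$$
\int_0^v\{f_0s-x+o(1)\}\,dH_n(s)\longrightarrow\beta v^2-xv,
$$
uniformly on $[-L,L]$. The centered part $W_n$ of $Q_{n,x}$ does not depend on $x$. It is a partial sum process of the independent variables $(h/g_0)\{Y_j-F(X_j)\}$, taken in order of inspection time and bounded by $h/g_0$. The conditional variance of $W_n(v)-W_n(-L)$ is
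$$
\frac1{g_0}\int_{-L}^v\{\sigma^2+o(1)\}\,dH_n(s)\longrightarrow\alpha^2(v+L),
$$
again uniformly. Thus $W_n(v)-W_n(-L)$ is the polygon of the invariance principle, evaluated at a time that tends uniformly to $(v+L)/(2L)$. Since $W_n(0)=0$, the process $W_n$ converges weakly to $\alpha W$ in the uniform norm on $[-L,L]$.

Each $D_{u_r}^M$ is Lipschitz for this norm, so $\mathbf D_n^M\xrightarrow{d}\mathbf D^M$ conditionally. Bounded convergence removes the conditioning.

*Step 3.* Write $\mathcal P=\mathcal P_{0,x}$ and fix $u$. Almost surely $\liminf_{s\downarrow0}\{W(u+s)-W(u)\}/s=-\infty$, so the minimum of $\mathcal P$ on $[u,\infty)$ is attained strictly to the right of $u$. Hence $D_u(\mathcal P)$ equals one of the countably many variables
$$
\inf_{[u+1/m,\infty)}\mathcal P-\inf_{(-\infty,u)}\mathcal P,\qquad m=1,2,\dots.
$$
Each is the nondegenerate normal increment $\mathcal P(u+1/m)-\mathcal P(u)$ plus an independent variable, and so has no atom. Therefore $P(D_u(\mathcal P)=0)=0$. $\square$

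**Proof of Theorem 4.1.** (i) Fix $x$. By Lemma 2.1, $\Psi_c(x/\sqrt c)=P(D_0(z_c)\le0)$, where $z_c=c^{-1/2}\mathcal P_{c,x/\sqrt c}$. By (2.5), the jumps of $z_c$ are
$$
\alpha\xi_k+f_0c^{3/2}k-x,\qquad k\in\mathbb Z.
$$
Only their joint law matters, so we may use one sequence $(\xi_k)$ for all $c$. Almost surely $\sup_{k\ne0}|\xi_k/k|<\infty$. For all sufficiently large $c$, the jumps with $k>0$ are therefore positive and those with $k<0$ are negative. Then $D_0(z_c)$ is the jump at zero, $\alpha\xi_0-x$. Hence $\Psi_c(x/\sqrt c)\to P(\alpha\xi_0\le x)$.

(ii) Let $(c',x')\to(c,x)$. Almost surely, the expression in (2.4) is jointly continuous in $(v,c,x)$ and tends to infinity as $|v|\to\infty$, uniformly for bounded $(c,x)$. The two infima in $D_0(\mathcal P_{c',x'})$ may thus be taken over the points of $\Lambda_{c'}$ in one bounded interval, which depends on the path. If $c>0$, the finitely many relevant points $c'k$ tend to $ck$. If $c=0$, the sets $\Lambda_{c'}$ become dense on both sides of zero. In either case,
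$$
D_0(\mathcal P_{c',x'})\to D_0(\mathcal P_{c,x})\quad\text{almost surely}.
$$
The limit is almost surely nonzero, by Step 3 in the proofs of Theorems 3.3 and 3.4. Lemma 2.1 now gives $\Psi_{c'}(x')\to\Psi_c(x)$. $\square$
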